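# A short proof of convergence for best-response dynamics in zero-sum stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leslie, Perkins and Xu (2020) proved that a continuous-time best-response dynamic converges to the value and to the set of stationary optimal strategies in every finite two-player zero-sum stochastic game with discount factor $\delta\in(0,1)$. We give a short proof, based on adding two scalar differential inequalities. It shows that continuation payoffs initialised in the range of the stage payoffs are within $4Dt^{-(1-\delta)}$ of the value at time $t$, where $D$ is the length of that range. The exponent is optimal in every game with $D>0$, so the rate $1/t$ stated in the original theorem is false. The same inequalities give almost sure convergence of state-dependent fictitious play when transition rates are bounded above and away from zero. Together with the Bewley–Kohlberg expansion, they also give convergence of the $\delta$-converging dynamic to the asymptotic value.

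*JEL classification:* C73

*Keywords:* Stochastic games; Best-response dynamics; Lyapunov functions; Rate of convergence

## 1. Introduction

One reason to expect equilibrium play is that myopic adjustment may lead to it. In zero-sum normal-form games this has a very short justification: the duality gap, or *energy*, decays exponentially under the continuous-time best-response dynamic (Harris, 1998; Hofbauer and Sorin, 2006). A stochastic game is harder, because the players must also learn what each state is worth.

Leslie, Perkins and Xu (2020), henceforth LPX, defined a best-response dynamic for finite discounted zero-sum stochastic games. The players hold a continuation payoff for each state. These payoffs define an auxiliary game at each state, in which strategies move towards best responses. Each continuation payoff is in turn the time average of the payoffs in its auxiliary game. The main result of LPX, their Theorem 3.1, states that (i) payoffs and strategies converge to the value and to the set of stationary optimal strategies, and (ii) the continuation payoffs converge at rate $1/t$.

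The question we address is whether this result has a proof as short as the normal-form one. The proof in LPX follows the moving values of the auxiliary games. It compares the speeds of two marked states, and needs six lemmas and several case distinctions. We instead compare the continuation payoffs with their fixed limit. Let $e$ be their distance from the value, $w$ the largest energy of an auxiliary game, and $D$ the length of the range of stage payoffs. Then

$$\frac{d}{dt}(te)\le w+\delta e\qquad\text{and}\qquad \dot w\le -w+\frac{2\delta D}{t}.$$

When these are added, $w$ cancels on the right, and $t^{-\delta}(te+w+2D)$ is seen to be nonincreasing. The only result on stochastic games that we use in this proof is Shapley's (1953) description of the value and of optimal strategies.

We prove part (i) exactly as stated by LPX. Part (ii) cannot be proved as stated, because it is false: a one-state game has the solution $u(t)=1-t^{-(1-\delta)}$. We prove it with the rate $t^{-(1-\delta)}$, and show that no faster rate holds for all solutions in any game with non-constant stage payoffs.

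Sections 2 and 3 contain the whole proof. Sections 4 and 5 apply the same inequalities to the other two dynamics of LPX, and our three theorems carry the numbers of their counterparts in that paper. Related work, and what we take from it, is discussed in Section 6.

## 2. The game models

Throughout, $\|\cdot\|$ is the largest absolute entry of a vector or matrix. Statements about derivatives hold for almost all $t$. They may be integrated, because the functions concerned are locally Lipschitz.

A maximum $g$ of finitely many locally Lipschitz functions is locally Lipschitz. We differentiate it by the following observation.

> **(T)** If $\phi\le g$ near $t$, $\phi(t)=g(t)$, and both are differentiable at $t$, then $\dot g(t)=\dot\phi(t)$.

This holds because $g-\phi$ has a local minimum at $t$.

### 2.1. Zero-sum normal-form games

In the game with matrix $M$, mixed strategies $x^1,x^2$ give the payoff $x^1Mx^2$, which Player 1 maximises and Player 2 minimises. Write $br^i_M(x^{-i})$ for the set of mixed best responses of Player $i$. The *energy* of $x=(x^1,x^2)$ is

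$$w_M(x):=\max_{\rho^1}\rho^1Mx^2-\min_{\rho^2}x^1M\rho^2 .$$

It is nonnegative, and it vanishes exactly when both strategies are optimal.

**Lemma 2.1.** *Let $M(t)$ and $x(t)$ be locally Lipschitz, and suppose that $\dot x^i\in\lambda(t)\big(br^i_{M(t)}(x^{-i})-x^i\big)$ for $i=1,2$, where $\lambda(t)\in[0,1]$. Then $g(t):=w_{M(t)}(x(t))$ is locally Lipschitz and*

$$\dot g\le-\lambda g+2\|\dot M\|.$$

**Proof.** The function $g$ is a maximum over finitely many pairs of pure actions, so it is locally Lipschitz. Fix a time $t$ at which $g$, $M$ and $x$ are differentiable and $\dot x^i=\lambda(y^i-x^i)$ for best responses $y^1,y^2$. Keeping $y^1,y^2$ fixed, put

$$\phi(\tau):=y^1M(\tau)x^2(\tau)-x^1(\tau)M(\tau)y^2 .$$

Then $\phi\le g$, with equality at $t$. By (T), at time $t$,

$$\dot g=\lambda\big[y^1M(y^2-x^2)-(y^1-x^1)My^2\big]+y^1\dot Mx^2-x^1\dot My^2 .$$

The bracket equals $-g$, and each of the last two terms is at most $\|\dot M\|$ in absolute value. □

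### 2.2. Zero-sum stochastic games

A two-player zero-sum stochastic game $\Gamma$ has a finite set of states $S$ and finite action sets $A^1_s,A^2_s$ at each state $s$. An action pair $a$ at $s$ gives Player 1 the stage payoff $r_s(a)$ and leads to $s'$ with probability $P_{s,s'}(a)$. Both functions are extended bilinearly to mixed actions. Player 1 maximises, and Player 2 minimises, the expectation of $(1-\delta)\sum_{n\ge0}\delta^nr_{s_n}(a_n)$, where $\delta\in(0,1)$. A stationary strategy $x^i=(x^i_s)_{s\in S}$ assigns a mixed action to each state.

Let $b_1$ and $b_2$ be the smallest and largest stage payoffs, and put

$$B:=[b_1,b_2],\qquad D:=b_2-b_1 .$$

### 2.3. Auxiliary games

For continuation payoffs $u\in\mathbb R^S$, the *auxiliary game* $G_{s,u}$ is the matrix game with payoff

$$f_{s,u}(x_s):=(1-\delta)r_s(x_s)+\delta\sum_{s'\in S}P_{s,s'}(x_s)u_{s'} .\tag{2.1}$$

We write $br^i_{s,u}$ for its best responses and $w_{s,u}$ for its energy.

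Shapley (1953) proved the following. The game started at $s$ has a value $\mathrm{Val}_s\in B$. With $\mathrm{Val}:=(\mathrm{Val}_s)_{s\in S}$, the matrix game $G_{s,\mathrm{Val}}$ has value $\mathrm{Val}_s$. A stationary strategy that is optimal in $G_{s,\mathrm{Val}}$ at every $s$ is optimal in $\Gamma$ from every initial state.

**Lemma 2.2.** *For all $s$, $u$ and $x_s$,*

$$|f_{s,u}(x_s)-\mathrm{Val}_s|\le w_{s,u}(x_s)+\delta\|u-\mathrm{Val}\| .$$

**Proof.** Let $z^2$ be optimal for Player 2 in $G_{s,\mathrm{Val}}$. By the definition of the energy and (2.1),

$$f_{s,u}(x_s)-w_{s,u}(x_s)\le f_{s,u}(x^1_s,z^2)\le f_{s,\mathrm{Val}}(x^1_s,z^2)+\delta\|u-\mathrm{Val}\|\le \mathrm{Val}_s+\delta\|u-\mathrm{Val}\| .$$

Exchanging the roles of the players gives the lower bound. □

## 3. The best-response dynamic in a stochastic game

The dynamic of LPX starts at $t=1$ from any stationary profile $x(1)$ and any $u(1)\in B^S$. For every state $s$ and for $i=1,2$,

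$$\dot u_s=\frac{f_{s,u}(x_s)-u_s}{t},\qquad \dot x^i_s\in br^i_{s,u}(x^{-i}_s)-x^i_s .\tag{3.1}$$

A *solution* is a locally absolutely continuous path of continuation payoffs and stationary profiles that satisfies (3.1) almost everywhere. The right-hand sides are locally bounded, so solutions are locally Lipschitz. Along a solution we write

$$f_s(t):=f_{s,u(t)}(x_s(t)),\qquad w_s(t):=w_{s,u(t)}(x_s(t)),$$

$$w(t):=\max_s w_s(t),\qquad e(t):=\|u(t)-\mathrm{Val}\| .$$

**Theorem 3.1.** *Let $\Gamma$ be a finite two-player zero-sum stochastic game with discount factor $\delta\in(0,1)$, and let $(u,x)$ be any solution of (3.1) with $u(1)\in B^S$.*

*(i) For every $s$, both $u_s(t)$ and $f_s(t)$ tend to $\mathrm{Val}_s$. For $i=1,2$, the distance from $x^i(t)$ to the set of stationary optimal strategies of Player $i$ tends to $0$.*

*(ii) For every $s$ and every $t\ge1$,*

$$|u_s(t)-\mathrm{Val}_s|\le 4D\,t^{-(1-\delta)}\qquad\text{and}\qquad w_s(t)\le 3D/t .$$

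**Proof.** *Step 1: payoffs stay in $B$.* Since $\frac{d}{dt}(tu_s)=f_s$, the number $u_s(t)$ is a weighted average of $u_s(1)$ and the $f_s(\tau)$ with $\tau\le t$. Let $m$ be the maximum of $u_s(t)$ over $s\in S$ and $t\in[1,T]$. If $m>b_2$, then $u_s(1)<m$ and $f_s\le(1-\delta)b_2+\delta m<m$ on $[1,T]$, so no such average can equal $m$. Hence $u_s\le b_2$, and symmetrically $u_s\ge b_1$. All auxiliary payoffs therefore lie in $B$, and

$$e\le D,\qquad w\le D,\qquad \|\dot u\|\le D/t .$$

*Step 2: two inequalities.* The entries of $G_{s,u(t)}$ move at speed at most $\delta D/t$. Lemma 2.1, and (T) at a state where $w=w_s$, give

$$\dot w\le-w+2\delta D/t .\tag{3.2}$$

Next, choose a state $s$ and a sign $\sigma$ with $e=\sigma(u_s-\mathrm{Val}_s)$ at time $t$. By (T) and Lemma 2.2,

$$t\dot e=\sigma(f_s-\mathrm{Val}_s)-e\le w-(1-\delta)e .\tag{3.3}$$

*Step 3: the rates.* Put $L:=te+w+2D$. Adding (3.2) and (3.3) gives

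$$\dot L\le\delta e+2\delta D/t\le\delta L/t .$$

So $t^{-\delta}L$ is nonincreasing, and $te\le L(1)t^\delta\le4Dt^\delta$. Also, (3.2) and $w\le D$ give $\frac{d}{dt}(tw)\le 3D-tw$. Since $w(1)\le D$, it follows that $tw\le3D$. This proves (ii).

*Step 4: the limits.* We now have $e\to0$ and $w\to0$, so $f_s\to\mathrm{Val}_s$ by Lemma 2.2. By continuity, every limit point $\bar x$ of $x(t)$ satisfies $w_{s,\mathrm{Val}}(\bar x_s)=0$ for all $s$. By Shapley's theorem, $\bar x^1$ and $\bar x^2$ are optimal in $\Gamma$. The strategy spaces are compact, so (i) follows. □

Theorem 3.1(ii) of LPX asserts the stronger bound $|u_s(t)-\mathrm{Val}_s|\le K/t$ for some constant $K$. For a counterexample, take one state, one action for Player 2, and two actions for Player 1 with payoffs $0$ and $1$. Start with $u(1)=0$ and with Player 1 using the better action. Then $x$ is constant and $\dot u=(1-\delta)(1-u)/t$, so

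$$\mathrm{Val}-u(t)=t^{-(1-\delta)} .$$

The discrepancy can be traced to the last display of their Appendix C. It has the form $\dot y\le-\gamma y/t$ with $\gamma=2(1-\delta)/(5-\delta)<1$, which yields $y=O(t^{-\gamma})$ rather than $O(1/t)$. The next result shows that the example is typical.

**Proposition 3.2.** *In every game as in Theorem 3.1, some solution of (3.1) with $u(1)\in B^S$ satisfies $\limsup_{t\to\infty}t^{1-\delta}e(t)\ge D/2$.*

**Proof.** The right-hand side of (3.1) is upper semicontinuous, has nonempty compact convex values and grows at most linearly. A solution therefore exists from every initial condition (Aubin and Cellina, 1984). Take one with $u_s(1)=b_1$ for all $s$, and put $\tilde u_s(t):=u_s(t)+Dt^{\delta-1}$.

Passing from $u$ to $\tilde u$ adds $\delta Dt^{\delta-1}$ to every auxiliary payoff. Best responses are unchanged, and

$$t\dot{\tilde u}_s=f_{s,u}(x_s)-u_s+(\delta-1)Dt^{\delta-1}=f_{s,\tilde u}(x_s)-\tilde u_s .$$

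Thus $(\tilde u,x)$ is also a solution, with $\tilde u_s(1)=b_2$. The distances of $u(t)$ and $\tilde u(t)$ from $\mathrm{Val}$ sum to at least $Dt^{\delta-1}$, so one of the two solutions has the stated property. □

**Comment.** The rate $1/t$ does hold if the equation for $u$ is changed to $\dot u_s=\kappa(f_s-u_s)/t$ with $\kappa(1-\delta)>1$. Step 1 applies with different weights, since $\frac{d}{dt}(t^\kappa u_s)=\kappa t^{\kappa-1}f_s$. The arguments above then give $w\le3\kappa D/t$ and $t\dot e\le\kappa\big(w-(1-\delta)e\big)$. Hence $t\frac{d}{dt}(te)\le3\kappa^2D-\big(\kappa(1-\delta)-1\big)te$, and $te$ is bounded.

## 4. Continuous-time state-dependent fictitious play

In the second model of LPX the game is played in real time, and strategies are revised only at the current state. Let $\mathbb 1_s(t)$ indicate that the state at time $t$ is $s$. From $t=1$,

$$\dot u_s=\frac{f_{s,u}(x_s)-u_s}{t},\qquad \dot x^i_s\in\mathbb 1_s(t)\big(br^i_{s,u}(x^{-i}_s)-x^i_s\big).\tag{4.1}$$

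The state, $u$ and $x$ are adapted to the history $(\mathcal F_t)$ of play. As in LPX, the embedding in continuous time is *regular*: whatever the history, the rate of jumping from the current state to each other state lies between two constants $0<\lambda_{\min}<\lambda_{\max}<\infty$.

**Theorem 4.1.** *Let $\Gamma$ be as in Theorem 3.1, and let $(u,x)$ follow (4.1) in a regular embedding, with $u(1)\in B^S$. Then the conclusions of Theorem 3.1(i) hold almost surely. Moreover, there is a random variable $K$ with finite mean such that $e(t)\le Kt^{-(1-\delta)}$ for all $t\ge1$.*

This contains Theorem 4.1 of LPX. That theorem says that, for each $\mu>0$ and all large $\hat t$, with probability above $1-\mu$ the payoffs and strategies are within $\mu$ of the value and the optimal set throughout $[\mu\hat t,\hat t]$. Almost sure convergence gives the same on $[\mu\hat t,\infty)$.

Only the estimate of the energy needs to be changed. The proof is in Appendix A.

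## 5. The $\delta$-converging best-response dynamic

In the third model the discount factor increases to $1$. From $t=2$,

$$\dot\delta=\frac{1-\delta}{t\log t},\qquad \dot u_s=\frac{f_{s,u}(x_s)-u_s}{t},\qquad \dot x^i_s\in br^i_{s,u}(x^{-i}_s)-x^i_s ,\tag{5.1}$$

where (2.1) is evaluated at the current $\delta(t)$.

Write $\mathrm{Val}(\delta)$ for the value at discount factor $\delta$. We use the theorem of Bewley and Kohlberg (1976): in a finite zero-sum stochastic game there is an integer $N\ge1$ such that, for $\delta$ near $1$, each $\mathrm{Val}_s(\delta)$ is a convergent power series in $(1-\delta)^{1/N}$. Its constant term is the *asymptotic value* $\lim_{\delta\to1}\mathrm{Val}_s(\delta)$.

**Theorem 5.1.** *In a finite two-player zero-sum stochastic game, let $(\delta,u,x)$ be any solution of (5.1) with $\delta(2)\in(0,1)$ and $u(2)\in B^S$. Then, for every $s$, both $u_s(t)$ and $f_s(t)$ converge to the asymptotic value at $s$.*

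The target $\mathrm{Val}(\delta(t))$ now moves, but its path eventually has finite length. It therefore adds only an integrable term to the bound on $\dot e$. The proof is in Appendix B.

## 6. Discussion

The closest proof of Theorem 3.1(i), other than that of LPX, is in Baudin and Laraki (2022a, Appendix C). It allows more general updating rates and follows LPX, including the auxiliary values and the two marked states. Baudin and Laraki (2022b) use the same plan for smooth best responses.

Both of our inequalities have precedents. For a constant matrix, Lemma 2.1 is the energy calculation of Harris (1998) and Hofbauer and Sorin (2006), and (T) is an elementary form of the envelope theorem. Inequality (3.2), and its consequence $w=O(1/t)$, already appear in LPX. Inequality (3.3) is a perturbed form of Shapley's contraction estimate. Vigeral (2010) develops such estimates for dynamics in which the auxiliary games are solved exactly, including dynamics with a slowly varying discount factor.

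In discrete time, Sayin et al. (2022) combine a Lyapunov function for the strategies with a perturbed contraction in the maximum norm. Chen et al. (2023, 2024) combine drift inequalities for the strategies and the value estimates in a two-loop algorithm. These analyses concern different learning rules, and must also handle sampling and auxiliary games that are not zero-sum. The general idea of coupling the two estimates is thus not ours. Nor is the observation that harmonic step sizes give slow, discount-dependent rates, which is known for Q-learning (Szepesvári, 1997; Even-Dar and Mansour, 2003).

Our contribution is to reduce the analysis of (3.1) to the monotonicity of $t^{-\delta}L$ and the energy bound. The earlier proofs for this dynamic work with the residual $|u_s-v_s|$, where $v_s$ is the value of $G_{s,u(t)}$. Both terms move, so one has to show that $u_s$ outruns $v_s$ at a suitable state, and this is the source of the marked states, thresholds and cases. Lemma 2.2 compares the current payoff directly with a constant, so $v_s$ never appears. Convergence and the optimal exponent then come from the same calculation, with a constant that does not depend on $\delta$ or on the numbers of states and actions.

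## Appendix A. Proof of Theorem 4.1

Step 1 of the proof of Theorem 3.1 and inequality (3.3) use only the equation for $u$, so they hold on every sample path. Fix a state $s$. Lemma 2.1 with $\lambda=\mathbb 1_s$ gives $\dot w_s\le-\mathbb 1_sw_s+2D/t$, and hence

$$w_s(t+h)\le\exp\Big(-\int_t^{t+h}\mathbb 1_s(\tau)\,d\tau\Big)w_s(t)+\frac{2D}{t},\qquad 0\le h\le1 .\tag{A.1}$$

Let $\ell$ be the time spent at $s$ during $[t,t+1]$. The total jump rate is at most $\Lambda:=|S|\lambda_{\max}$. Condition on $\mathcal F_t$.

- If the state at $t$ is $s$, then with probability at least $\exp(-\Lambda)$ there is no jump in $(t,t+1]$.
- Otherwise, with probability at least $\frac12\lambda_{\min}\exp(-\Lambda)$, there is exactly one jump in $(t,t+1]$, and it goes to $s$ before time $t+\frac12$.

In both cases $\mathbb P(\ell\ge\frac12\mid\mathcal F_t)\ge p:=\min\{1,\lambda_{\min}/2\}\exp(-\Lambda)$. Thus $\mathbb E[\exp(-2\ell)\mid\mathcal F_t]\le\theta^2$ for a constant $\theta\in(0,1)$ depending only on $p$.

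Put $m(t):=(\mathbb E\,w_s(t)^2)^{1/2}\le D$. By (A.1) and Minkowski's inequality, $m(t+1)\le\theta m(t)+2D/t$. Therefore

$$(t+1)m(t+1)\le\theta\,t\,m(t)+5D .$$

Since $tm(t)\le2D$ on $[1,2]$, induction gives

$$m(t)\le\frac{5D}{(1-\theta)t}\qquad\text{for all }t\ge1 .\tag{A.2}$$

So $\sum_{n\ge1}w_s(n)^2$ has finite mean, and $w_s(n)\to0$ almost surely. By (A.1), $w_s(t)\to0$ almost surely. As $S$ is finite, the same holds for $w(t)$.

Finally, (3.3) says that $\frac{d}{dt}(t^{1-\delta}e)\le t^{-\delta}w$. Hence

$$t^{1-\delta}e(t)\le K:=D+\int_1^\infty\tau^{-\delta}w(\tau)\,d\tau .$$

By (A.2), $\mathbb E\,w(\tau)=O(1/\tau)$, so $\mathbb EK<\infty$ because $\delta>0$. Thus $e\to0$ and $w\to0$ almost surely, and Step 4 of the proof of Theorem 3.1 applies. □

## Appendix B. Proof of Theorem 5.1

The first equation of (5.1) gives $1-\delta(t)=c/\log t$, where $c:=(1-\delta(2))\log2>0$. Step 1 of the proof of Theorem 3.1 remains valid from time $2$, since $\delta(t)$ is bounded away from $1$ on bounded intervals.

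By (2.1), the entries of each auxiliary game move at speed at most $D/t+D\dot\delta\le3D/t$. Lemma 2.1 and (T) give $\dot w\le-w+6D/t$. Hence $\frac{d}{dt}(tw)\le7D-tw$, and since $2w(2)\le 2D$ we have $w\le7D/t$.

Put $V(t):=\mathrm{Val}(\delta(t))$, and now let $e:=\|u-V\|$. For large $t$, $V$ is a convergent power series in $\xi(t):=(1-\delta(t))^{1/N}$, which decreases to $0$. So there are $T_0$ and $C$ such that $V$ is continuously differentiable on $[T_0,\infty)$, with $\|\dot V\|\le C|\dot\xi|$. It follows that $h:=7D/t^2+\|\dot V\|$ is integrable on $[T_0,\infty)$.

Choose $s$ and a sign $\sigma$ with $e=\sigma(u_s-V_s)$ at time $t\ge T_0$. By (T) and Lemma 2.2, applied with discount factor $\delta(t)$,

$$\dot e=\frac{\sigma(f_s-V_s)-e}{t}-\sigma\dot V_s\le-\frac{c\,e}{t\log t}+h .$$

Multiplying by $(\log t)^c$ and integrating gives, for $t\ge T\ge T_0$,

$$e(t)\le\Big(\frac{\log T}{\log t}\Big)^{c}e(T)+\int_T^\infty h(\tau)\,d\tau .$$

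Letting $t\to\infty$ and then $T\to\infty$ shows that $e\to0$. Lemma 2.2 gives $|f_s-V_s|\le w+e\to0$. Since $V_s(t)$ tends to the asymptotic value, so do $u_s(t)$ and $f_s(t)$. □
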